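# Width Thresholds of Optimal Order for Rectangular and Simplex Reference Grids in Multi-objective Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The revised normal boundary intersection (RNBI) method of Shao and Ehrgott represents the non-dominated set of a linear programme with $p$ objectives by the points lying above a grid of reference points. Its coverage guarantee rests on the claim that a face whose projection is as wide as the grid spacing $ds$ contains a representative point. We determine the width that is really needed, up to absolute constants. It is $\sum_i a_i/\sqrt i$ for every rectangular grid with steps $a_1\ge\dots\ge a_{p-1}$, and $\sqrt p\,ds$ for the simplex grid of the original method. For rectangular grids, the largest ratio of this width to the covering radius has order exactly $\sqrt{\log p}$. The same construction shows that the ratio between the lattice covering radii of a convex body in $\mathbb R^n$ and of its difference body can grow like $\sqrt{\log n}$. Whether this ratio is unbounded was left open by Reis and Rothvoss. Finally, for $p\ge3$ we show that no assumption on width alone bounds the coverage error for either type of grid. For problems whose non-dominated faces all exceed the threshold width, we prove a replacement bound, which is of optimal order for both types.

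*Keywords:* Multi-objective optimisation, linear programming, discrete representation, lattice-free convex set, covering radius

## 1. Introduction

The non-dominated set of a multi-objective linear programme (MOLP) is a union of faces of a polyhedron, and a decision maker can inspect only finitely many of its points. A common way to select them is to lay a grid on a reference plane and to solve one linear programme for each grid point. Shao and Ehrgott (2016) combine ideas of Benson and Sayin (1997) and Das and Dennis (1998) into such a method, the RNBI method. They show that its representative points are at least $ds$ apart. Their Theorem 5.2 also states that the coverage error is at most $\sqrt p\,ds$ if every non-dominated face has a projection of width at least $ds$.

We ask how far a guarantee of this kind can be taken. The uniformity bound is correct, and so is the coverage bound for $p=2$. For $p\ge3$ two steps in the coverage proof fail. A face of width $ds$ need not contain a representative point, and a face that contains some need not be well covered by them.

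It is natural to repair the first step by replacing $ds$ with a constant multiple of the covering radius of the grid. We show that this works for the grid of Shao and Ehrgott. It fails for rectangular grids, and even for lattices whose covering radius is comparable to their spacing. The obstruction is a regular simplex in a particular position.

Section 2 defines the critical width of a grid, and Section 3 reviews what is known about it. Section 4 contains the lower bounds and their consequence for difference bodies. In Section 5 we prove matching upper bounds for rectangular and simplex grids and deduce the correct coverage guarantee. Section 6 gives two explicit examples, and Section 7 lists what remains open.

## 2. Reference Grids and the Critical Width

Consider the MOLP $\min\{Cx:x\in X\}$ with $p\ge2$ objectives, where $X$ is a nonempty polytope. Let $Y=CX$ and let $Y_N$ be its non-dominated set. A *non-dominated face* is an inclusion-maximal face of $Y$ contained in $Y_N$. Following Sayin (2000), the *coverage error* of a finite set $R\subset Y_N$ is $\max_{y\in Y_N}\min_{r\in R}|y-r|$, where $|\cdot|$ is the Euclidean norm. It is infinite if $R$ is empty.

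Let $e$ be the vector of ones, let $H=\{y\in\mathbb R^p:e^Ty=0\}$, and let $\pi$ be the orthogonal projection onto $H$. We write $n=p-1$ and identify $H$ isometrically with $\mathbb R^n$ when convenient. The *width* of a compact convex set $K\subset H$ is
$$w(K)=\min_{u\in H,\,|u|=1}\ \max_{x,y\in K}u^T(x-y).$$
Equivalently, $w(K)$ is the radius of the largest ball about $0$ in the difference body $K-K$.

A *grid* $Q$ is a translate of a lattice of full rank in $H$. Its *spacing* $ds$ is the least distance between two of its points. Its *covering radius* $\rho(Q)$ is the largest distance from a point of $H$ to $Q$. Two types of grid are of particular interest.

* A *rectangular grid* has an orthogonal lattice basis with lengths $a_1\ge\dots\ge a_n>0$, called its steps. Then $\rho(Q)=|a|/2$, and we put
$$\Phi(a)=\sum_{i=1}^n\frac{a_i}{\sqrt i}.$$
* A *simplex grid* is a translate of $h(\mathbb Z^p\cap H)$ with $h>0$. Then $ds=\sqrt2\,h$ and, by Conway and Sloane (1999, Chapter 4),
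$$\rho(Q)^2=\frac{\lfloor p/2\rfloor\lceil p/2\rceil}{2p}\,ds^2. \tag{1}$$

Let $y^{AI}$ be the vector of componentwise maxima over $Y$ and let $\beta=\min_{y\in Y}e^Ty$. The reference plane of the RNBI method is the simplex
$$\hat S=\{y:e^Ty=\beta,\ y_k\le y_k^{AI}\text{ for all }k\}.$$
Given a grid $Q$, the reference points are the points $q\in\hat S$ with $\pi(q)\in Q$. For each of them the method solves $\min\{t\ge0:q+te\in Y\}$. It keeps the resulting point, if there is one and it is non-dominated. We denote the set of points kept by $R$.

Shao and Ehrgott use the points of $\hat S$ whose barycentric coordinates are multiples of $1/N$. These are the points $y^{AI}-hz$ with $z\in\mathbb Z^p_{\ge0}$, $e^Tz=N$ and $h=(e^Ty^{AI}-\beta)/N$. They therefore come from a simplex grid.

**Lemma 2.1.**

1. *$R=\{y\in Y_N:\pi(y)\in Q\}$.*
2. *Every $n$-dimensional polytope $F\subset H$ is the non-dominated set of some MOLP. Given $h>0$, this MOLP and $N$ can be chosen so that the grid of Shao and Ehrgott is exactly $h(\mathbb Z^p\cap H)$.*

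*Proof.* For $y\in Y_N$, the point $q=y-\frac{e^Ty-\beta}{p}e$ lies in $\hat S$. If $q$ is a reference point, its subproblem returns $y$, because a smaller value of $t$ would give a point dominating $y$. The reverse inclusion is clear.

For the second claim, let $M$ be a multiple of $h$ that exceeds every coordinate of every point of $F$. Take $C=I$ and $X=\operatorname{conv}(F\cup\{Me\})$. The points of $F$ minimise $e^Ty$, so they are non-dominated. Every other point has the form $y+t(Me-y)$ with $y\in F$ and $t>0$, so it is dominated. Finally, $y^{AI}=Me$ and $\beta=0$, and $N=pM/h$ gives the required grid. $\square$

**Definition 2.2.** The *critical width* of a grid $Q$ is
$$\omega(Q)=\sup\{w(K):K\subset H\text{ compact and convex},\ K\cap Q=\emptyset\}.$$

This quantity does not change when $Q$ is translated, and it is the exact threshold for the RNBI method. By Lemma 2.1, every non-dominated face $F$ with $w(\pi F)>\omega(Q)$ contains a representative point. Conversely, convex bodies can be approximated from inside by polytopes. So for every $w<\omega(Q)$ there is an MOLP with a single non-dominated face, of width greater than $w$, for which the method returns nothing.

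## 3. A Survey of Existing Bounds

By a theorem of Steinhagen (1922), the width of a convex body in $\mathbb R^n$ is at most $2\sqrt{n+1}$ times its inradius. Together with the example of a ball, this gives
$$2\rho(Q)\le\omega(Q)\le2\sqrt p\,\rho(Q). \tag{2}$$
Already (1) and (2) show that $\omega(Q)>ds$ for simplex grids with $p\ge3$. Scott (1973) determined the critical width of $\mathbb Z^2$. For $\mathbb Z^n$, McMullen and Wills (1981) gave a lower bound with leading term $(1+\sqrt2)\sqrt n$ and an upper bound linear in $n$.

Much better upper bounds follow from work on the subspace flatness conjecture, which goes back to Kannan and Lovász (1988). Reis and Rothvoss (2023) proved it with a factor $O(\log^3n)$, and Wang and Xue (2026) proved it in full. Their theorem says that if a convex body $K$ misses a translate of a lattice $\Lambda$, then some orthogonal projection $P$ of rank $d\ge1$ maps $\Lambda$ to a lattice and satisfies
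$$\bigl(\operatorname{vol}_d(PK)/\det(P\Lambda)\bigr)^{1/d}=O(\log(2n)).$$
Let $\kappa_d$ be the volume of the unit ball in $\mathbb R^d$. The inequality of Rogers and Shephard (1957) gives $\operatorname{vol}_d(PK)\ge\kappa_d(w(K)/4)^d$, and clearly $\det(P\Lambda)\le\kappa_d\rho(\Lambda)^d$. Hence
$$\omega(Q)=O(\log p)\,\rho(Q)\quad\text{for every grid }Q. \tag{3}$$
Wang and Xue obtain their theorem from a finer estimate involving projected volumes, which may well give another route to the order of our upper bounds. The proof in Section 5 is elementary and independent of their work.

These results do not say whether any growing factor is needed in (3). That question is a special case of a more general one. Let $\mu(\Lambda,K)=\min\{r\ge0:\Lambda+rK=\mathbb R^n\}$. Dadush (2019) studied
$$C_{\rm sym}(n)=\sup_{\Lambda,K}\frac{\mu(\Lambda,K)}{\mu(\Lambda,K-K)},$$
where $\Lambda$ ranges over lattices of full rank and $K$ over convex bodies in $\mathbb R^n$. The theorem of Wang and Xue implies $C_{\rm sym}(n)=O(\log(2n))$. Reis and Rothvoss (2023, Section 1.1) record the lower bound $4n/(n+1)$ and state that it is unknown whether $C_{\rm sym}(n)$ tends to infinity.

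## 4. Wide Faces without Reference Points

We use the Haar basis to place a regular simplex relative to the grid. The underlying binary tree is familiar in discrepancy theory: see Kunisky (2023), and Li and Nikolov (2024), who exploit the different sizes of signed Haar sums in the maximum norm and in the mean. For equal steps the construction only recovers the order of the bound of McMullen and Wills. Its strength appears for unequal steps.

**Theorem 4.1.** *Let $Q$ be a rectangular grid with steps $a_1\ge\dots\ge a_n$ and let $L=\lfloor\log_2(n+1)\rfloor$. Then*
$$\omega(Q)\ \ge\ B(a):=\sum_{j=0}^{L-1}2^{j/2}a_{2^{j+1}-1}\ \ge\ \tfrac12\Phi(a).$$

*Proof.* After a rigid motion, $Q=\prod_i a_i(\mathbb Z+\frac12)$. Let $m=2^L-1$. For $j=0,\dots,L-1$, label the coordinates $2^j,\dots,2^{j+1}-1$ by the strings $\tau\in\{-1,1\}^j$. For $\sigma\in\{-1,1\}^L$, let $\sigma|j$ be its prefix of length $j$. For $x\in\mathbb R^m$ define
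$$G_x(\sigma)=\sum_{j=0}^{L-1}2^{j/2}\sigma_{j+1}\,x_{\sigma|j}.$$

Let $\mathbb E$ denote the average over $\sigma$. The $m$ functions $2^{j/2}\sigma_{j+1}\mathbf 1[\sigma|j=\tau]$ have mean zero and are orthonormal. Indeed, two of them with the same $j$ have disjoint supports, and for $j<j'$ their product averages to zero over $\sigma_{j'+1}$. Hence $x\mapsto G_x$ is a linear bijection onto the functions of mean zero, and $\mathbb EG_x^2=|x|^2$. For $D>0$ the set
$$\Delta_D=\{x\in\mathbb R^m:G_x(\sigma)\ge-D\text{ for all }\sigma\}$$
is therefore a regular simplex.

*The simplex is wide.* Let $|x|\le2D$. The positive and negative parts $G_x^+$ and $G_x^-$ have the same mean
$$c=\tfrac12\mathbb E|G_x|\le\tfrac12|x|\le D.$$
So $G_x^+-c$ and $G_x^--c$ have mean zero, are at least $-D$, and have difference $G_x$. Thus $x\in\Delta_D-\Delta_D$, which shows that $w(\Delta_D)\ge2D$.

*The simplex misses the grid.* Suppose that $x_i\in a_i(\mathbb Z+\frac12)$ for all $i\le m$. Choose $\sigma$ recursively by $\sigma_{j+1}=-\operatorname{sign}x_{\sigma|j}$. Then
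$$G_x(\sigma)=-\sum_{j=0}^{L-1}2^{j/2}|x_{\sigma|j}|\le-\tfrac12B(a).$$
Whenever $2D<B(a)$, the polytope $\Delta_D\times[-D,D]^{n-m}$ therefore misses $Q$ and has width at least $2D$. This proves the first inequality.

For the second, the blocks $2^{j+1}-1\le i\le2^{j+2}-2$, for $j=0,\dots,L-1$, cover $\{1,\dots,n\}$. Block $j$ has $2^{j+1}$ indices, all at least $2^j$. It therefore contributes at most $2\cdot2^{j/2}a_{2^{j+1}-1}$ to $\Phi(a)$. $\square$

**Corollary 4.2.** *The supremum of $\omega(Q)/\rho(Q)$ over rectangular grids in $\mathbb R^n$ is at least $2\sqrt{\lfloor\log_2(n+1)\rfloor}$. Moreover,*
$$C_{\rm sym}(n)\ge2\sqrt{\lfloor\log_2(n+1)\rfloor}.$$

*Proof.* Choose
$$a_i=2^{-j/2}\qquad(2^j\le i<2^{j+1},\ 0\le j<L), \tag{4}$$
and let the remaining steps tend to zero. Then $B(a)=L$, while $\rho(Q)$ tends to $\sqrt L/2$.

If a convex body $K$ misses a translate of $\Lambda$, then $\mu(\Lambda,K)\ge1$. Since $K-K$ contains a ball of radius $w(K)$, we also have $\mu(\Lambda,K-K)\le\rho(\Lambda)/w(K)$. Hence $C_{\rm sym}(n)\ge\omega(Q)/\rho(Q)$ for every grid $Q$. $\square$

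The grid (4) is unevenly spaced, whereas a representation method calls for evenly spaced reference points. The next result shows that even spacing does not remove the obstruction.

**Theorem 4.3.** *For every $p\ge4$ there is a grid $Q\subset H$ with*
$$\rho(Q)\le9\,ds\qquad\text{and}\qquad\omega(Q)\ge\tfrac13\sqrt{\lfloor\log_4p\rfloor}\;\rho(Q).$$

*Proof.* Put $L=\lfloor\log_4p\rfloor$, $m=2^L-1$, $r=n-m$ and $\delta=\sqrt L$. Then $r\ge2^Lm\ge Lm$. Let $a_1,\dots,a_m$ be given by (4).

There is a lattice $\Gamma\subset\mathbb R^r$ with spacing at least $\delta$ and covering radius at most $2\delta$. We recall the argument, which goes back to Rogers (1950). Start with $\Gamma=\delta\mathbb Z^r$. Since $\frac12\Gamma$ has covering radius $\rho(\Gamma)/2$, some $z\in\frac12\Gamma$ has distance at least $\rho(\Gamma)/2$ from $\Gamma$. If $\rho(\Gamma)>2\delta$, replace $\Gamma$ by the lattice $\Gamma\cup(z+\Gamma)$. This keeps the spacing at least $\delta$ and halves the determinant. The process ends because $\det\Gamma\ge\kappa_r(\delta/2)^r$.

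Choose $g_1,\dots,g_m$ independently and uniformly from a fundamental domain of $\Gamma$, and set
$$\Lambda=\Bigl\{\bigl(a_1k_1,\dots,a_mk_m,\ \gamma+\textstyle\sum_ik_ig_i\bigr):k\in\mathbb Z^m,\ \gamma\in\Gamma\Bigr\}.$$
If $|(a_ik_i)_i|\le\delta/4$, each $k_i$ has at most $1+\frac12\sqrt L\,2^{L/2}\le2^L$ possible values. So there are fewer than $2^r$ such vectors $k\ne0$. For each of them, $\sum_ik_ig_i$ is uniform modulo $\Gamma$. It lies within distance $\delta/4$ of $\Gamma$ with probability at most $\kappa_r(\delta/4)^r/\det\Gamma\le2^{-r}$. Hence for some choice of the $g_i$ the spacing of $\Lambda$ is at least $\delta/4$.

Rounding the first $m$ coordinates and then the last $r$ gives
$$\rho(\Lambda)\le\sqrt{L/4+4L}<2.1\,\delta\le9\,ds.$$
For $2D<L$, the polytope $\Delta_D\times[-D,D]^r$ misses $Q=\Lambda+(a_1/2,\dots,a_m/2,0)$, by the proof of Theorem 4.1. Thus $\omega(Q)\ge L\ge\frac13\sqrt L\,\rho(Q)$. $\square$

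## 5. Upper Bounds and Properties of the RNBI Method

We first show that a wide convex body supports a function with small gradient. Such a function allows many lattice coordinates to be rounded at once, and the remaining coordinates are handled by projection. We write $\|\cdot\|$ for the $L^2$ norm and $\partial_v\psi=v^T\nabla\psi$.

### 5.1. The Critical Width

The first lemma uses the covariogram of $K$, whose basic properties can be found in Matheron (1975).

**Lemma 5.1.** *Let $K\subset\mathbb R^n$ be a convex body of width $w$. There is a Lipschitz function $\psi\ge0$, vanishing outside $K$, with $\|\psi\|=1$ and $\|\nabla\psi\|\le4n/w$.*

*Proof.* For $n=1$ the normalised tent function has $\|\psi'\|=\sqrt{12}/w$. Let $n\ge2$ and put
$$f=\mathbf 1_K*\mathbf 1_K,\qquad g=\mathbf 1_K*\mathbf 1_{-K}.$$
Thus $g(x)=\operatorname{vol}(K\cap(K+x))$. Both functions are Lipschitz and have compact support. Their Fourier transforms have the same modulus $|\widehat{\mathbf 1_K}|^2$. By Plancherel's theorem,
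$$\|f\|=\|g\|,\qquad\|\nabla f\|=\|\nabla g\|. \tag{5}$$

The function $g$ vanishes outside $K-K$ and is positive in its interior. By the Brunn–Minkowski inequality, $g^{1/n}$ is concave on $K-K$. Let $x$ be an interior point at which $g$ is differentiable. The tangent plane of $g^{1/n}$ at $x$ is then nonnegative on $K-K$, that is,
$$ng(x)+\nabla g(x)^T(y-x)\ge0\qquad(y\in K-K).$$
Since $K-K$ contains the ball of radius $w$ about $0$, it follows that
$$w|\nabla g(x)|\le ng(x)-x^T\nabla g(x). \tag{6}$$

For a unit vector $u$ and $t\ge0$ we have $g(tu)=\int_{u^\perp}\max\{\ell(z)-t,0\}\,dz$, where $\ell(z)$ is the length of $K\cap(z+\mathbb Ru)$. So $g$ is convex along rays from the origin, and the right-hand side of (6) is at most $n\,g((1-\frac1n)x)$. Taking $L^2$ norms gives
$$w\|\nabla g\|\le n\left(1-\tfrac1n\right)^{-n/2}\|g\|\le2n\|g\|.$$
By (5) the same inequality holds for $f$, which vanishes outside $2K$. A suitable multiple of $x\mapsto f(2x)$ is the required function. $\square$

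The next lemma adapts the splitting argument of Karingula and Lovett (2026), which simplifies the proof of the Komlós conjecture by Guo *et al.* (2026). We replace their signs by prescribed residues modulo one. The use of small gradients in this context goes back to Smirnov and Vershynin (2026).

**Lemma 5.2.** *Let $\psi\ge0$ be Lipschitz, vanish outside the convex body $K$, and satisfy $\|\psi\|=1$. Suppose that $\|\partial_{v_i}\psi\|\le1/8$ for $i=1,\dots,m$. Then there is a point $b$ such that*
$$b+\operatorname{span}\{v_1,\dots,v_m\}\subset K+\textstyle\sum_i\mathbb Zv_i.$$

*Proof.* Let $f$ be a Borel probability density on $\mathbb R^n\times\{0,1\}^r\subset\mathbb R^{n+r}$, with respect to Lebesgue measure times counting measure. Assume that $A_f=\{f>0\}$ is bounded, and let $b_f$ be the mean of $f$. We identify $u\in\mathbb R^n$ with $(u,0)$ and define the overlap
$$o_f(u)=\int\min\{f(z),f(z+u)\}\,dz.$$
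We prove the following claim by induction on $m$, for all $r$ at once.

*If $o_f(4v_i)\ge\frac12$ for $i=1,\dots,m$, then for every $s\in\mathbb R^m$ there is $t\in s+\mathbb Z^m$ with $b_f+\sum_it_iv_i\in\operatorname{conv}A_f$.*

For $m=0$ this is the fact that a probability measure carried by a bounded set in a Euclidean space has its mean in the convex hull of that set. For $m\ge1$, put $v=2v_m$ and define
$$f'(z,0)=\tfrac12\max\{f(z+v),f(z-v)\},\qquad f'(z,1)=\tfrac12\min\{f(z+v),f(z-v)\}.$$
The two values add up to $\frac12(f(z+v)+f(z-v))$. So $f'$ is a probability density with mean $(b_f,\eta)$, where $\eta=\frac12o_f(4v_m)\ge\frac14$.

The operation $f\mapsto f'$ is monotone, preserves integrals and commutes with translations. Applying it to $\min\{f,f(\cdot+u)\}$ shows that $o_{f'}(u)\ge o_f(u)$. By induction there are $t_i\in s_i+\mathbb Z$, for $i<m$, such that
$$(\bar z,\eta)\in\operatorname{conv}A_{f'},\qquad\text{where }\bar z=b_f+\textstyle\sum_{i<m}t_iv_i.$$

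Write $(\bar z,\eta)$ as a finite convex combination of points of $A_{f'}$. For each point $(z,0)$ in it, at least one of $z\pm v$ lies in $A_f$, and we fix one. For each point $(z,1)$ both lie in $A_f$, and these points have total weight $\eta$. Hence there is a number $c$ such that
$$\bar z+(c+\theta)v\in\operatorname{conv}A_f\qquad\text{for all }|\theta|\le\eta.$$
The coefficient of $v_m$ ranges over a closed interval of length $4\eta\ge1$, which meets $s_m+\mathbb Z$. This proves the claim.

Now take $r=0$ and $f=\psi^2$. The Cauchy–Schwarz inequality gives
$$1-o_f(u)=\tfrac12\int|\psi(x+u)^2-\psi(x)^2|\,dx\le\|\psi(\cdot+u)-\psi\|\le\|\partial_u\psi\|.$$
So $o_f(4v_i)\ge\frac12$. Since $\operatorname{conv}A_f\subset K$, the lemma follows with $b=b_f$. $\square$

**Proposition 5.3.** *Let $v_1,\dots,v_n$ be a basis of a lattice $\Lambda\subset\mathbb R^n$, and let $a_1\ge\dots\ge a_n>0$ satisfy*
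$$\sum_{i=1}^n(v_i^Tx/a_i)^2\le|x|^2\qquad(x\in\mathbb R^n). \tag{7}$$
*Let $k\ge0$ be the integer with $2^{k+1}-1\le n\le2^{k+2}-2$, and put $w_j=128\cdot2^{j/2}a_{2^j}$ for $0\le j\le k$. Then $K+\Lambda=\mathbb R^n$ for every convex body $K$ with $w(K)\ge w_0+\dots+w_k$. In particular, $\omega(\Lambda)\le w_0+\dots+w_k$.*

*Proof.* We use induction on $n$. Let $\lambda=w_k/w(K)$ and write $K=\lambda K+(1-\lambda)K$. Let $\psi$ be the function that Lemma 5.1 provides for $\lambda K$, and put $c_i=\|\partial_{v_i}\psi\|/a_i$. By (7),
$$\sum_ic_i^2\le\|\nabla\psi\|^2\le(4n/w_k)^2.$$
Define
$$I=\{i:\ i\ge2^k,\ c_i\le2^{-k/2}\cdot4n/w_k\},\qquad J=\{1,\dots,n\}\setminus I.$$
Each of the two conditions excludes at most $2^k-1$ indices. Hence $|J|\le2^{k+1}-2<n$. For $i\in I$, since $n\le2^{k+2}$,
$$\|\partial_{v_i}\psi\|=a_ic_i\le\frac{16\cdot2^{k/2}a_{2^k}}{w_k}=\frac18.$$
Let $V=\operatorname{span}\{v_i:i\in I\}$. Lemma 5.2 gives a point $b$ with $b+V\subset\lambda K+\Lambda$. It therefore suffices to show that
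$$(1-\lambda)K+\Lambda+V=\mathbb R^n. \tag{8}$$

This is trivial if $J=\emptyset$, which includes the case $k=0$. Otherwise, project orthogonally onto $V^\perp$. The projections of the $v_i$ with $i\in J$ form a basis of the projected lattice. They satisfy (7) in $V^\perp$ with the numbers $a_i$, $i\in J$, and the $l$th largest of these is at most $a_l$. The projection of $(1-\lambda)K$ has width at least $w_0+\dots+w_{k-1}$, and $\dim V^\perp=|J|\le2^{k+1}-2$. The induction hypothesis now gives (8). $\square$

**Theorem 5.4.** *Let $p\ge2$.*

1. *Every rectangular grid with steps $a$ satisfies*
$$\tfrac12\Phi(a)\le\omega(Q)\le256\,\Phi(a).$$
2. *The supremum of $\omega(Q)/\rho(Q)$ over rectangular grids lies between $2\sqrt{\lfloor\log_2p\rfloor}$ and $512\sqrt{1+\ln(p-1)}$.*
3. *Every simplex grid satisfies*
$$\sqrt{(p-1)/2}\;ds\le\omega(Q)\le440\sqrt p\;ds.$$
*In particular, $\omega(Q)/\rho(Q)$ is bounded by an absolute constant for simplex grids.*

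*Proof.* The lower bounds are Theorem 4.1, Corollary 4.2, and (1) combined with (2).

An orthogonal basis with lengths $a_i$ satisfies (7). The indices $2^{j-1}<i\le2^j$ contribute at least $\frac122^{j/2}a_{2^j}$ to $\Phi(a)$. Proposition 5.3 therefore gives the first upper bound. The second follows from the Cauchy–Schwarz inequality, since
$$\Phi(a)\le|a|\sqrt{1+\ln n}=2\rho(Q)\sqrt{1+\ln n}.$$

For a simplex grid take $v_i=h(e_i-e_{i+1})$, where the $e_i$ are the unit vectors of $\mathbb R^p$. Since $\sum_i(x_i-x_{i+1})^2\le4|x|^2$, condition (7) holds with $a_i=2h=\sqrt2\,ds$. As $2^{k+1}\le p$, Proposition 5.3 yields
$$\omega(Q)\le128\sqrt2\,ds\,\frac{2^{(k+1)/2}}{\sqrt2-1}\le440\sqrt p\,ds.$$
The last assertion follows from (1). $\square$

Taking all steps equal to one shows that the critical width of $\mathbb Z^n$ has order $\sqrt n$. The lower bound of McMullen and Wills thus has the correct order.

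### 5.2. The Coverage Error

A wide face can still have a long thin tip that runs between the reference points. We measure this by the *aspect ratio*
$$\alpha(F)=\frac{\operatorname{diam}F}{w(\pi F)}.$$

**Theorem 5.5.** *Let $Q$ be a grid, and suppose that $w(\pi F)>\omega(Q)$ for every non-dominated face $F$. Then the coverage error of the RNBI method is at most $\omega(Q)\max_F\alpha(F)$.*

*Proof.* Let $y\in F$ and $\omega(Q)/w(\pi F)<t\le1$. The set $y+t(F-y)$ is contained in $F$, and its projection has width greater than $\omega(Q)$. By Lemma 2.1 it contains a point of $R$. That point is within distance $t\operatorname{diam}F$ of $y$. Now let $t$ decrease to $\omega(Q)/w(\pi F)$. $\square$

For $p=2$ we have $\omega(Q)=ds$ and $\alpha(F)<\sqrt2$, which gives the bound $\sqrt2\,ds$ of Shao and Ehrgott. For $p\ge3$ the aspect ratio cannot be removed. In view of Theorem 5.4, the next result shows that Theorem 5.5 is optimal up to an absolute constant for both types of grid.

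**Theorem 5.6.** *Let $p\ge3$, let $Q$ be a simplex or rectangular grid, and let $W,A>0$. There is an MOLP with a single non-dominated face $F$, satisfying $w(\pi F)\ge W$ and $\alpha(F)\ge A$, for which the coverage error is at least*

* *$\frac12\sqrt{p-2}\;ds\cdot\alpha(F)$ if $Q$ is a simplex grid;*
* *$\frac15\Phi(a)\cdot\alpha(F)$ if $Q$ is rectangular with steps $a$.*

*Proof.* We first find a unit vector $u\in H$ and a polytope $P\subset H\cap u^\perp$ such that the cylinder $P+\mathbb Ru$ misses $Q$. Let $w_P$ denote the width of $P$ within $H\cap u^\perp$.

For a rectangular grid, let $u$ be the direction of the last basis vector. Theorem 4.1, applied to the other $n-1$ steps, gives such a polytope with $w_P>\frac15\Phi(a)$, because $\Phi(a_1,\dots,a_{n-1})\ge\frac12\Phi(a)$.

For a simplex grid we may assume that $Q=h(\mathbb Z^p\cap H)$. Let $u=(e_{p-1}-e_p)/\sqrt2$ and
$$P=\Bigl\{y\in H\cap u^\perp:\ \sum_{i=1}^{p-2}|y_i-h/2|\le0.9\,(p-2)h/2\Bigr\}.$$
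At every grid point the sum is at least $(p-2)h/2$, so the cylinder misses $Q$. By the Cauchy–Schwarz inequality, $P$ contains a ball of radius $0.45\,h\sqrt{p-2}$ in $H\cap u^\perp$. Hence $w_P>\frac12\sqrt{p-2}\,ds$.

Fix $z\in P$ and $t>1$ with $tw_P>W$. For large $T$ consider the pyramid
$$F=\operatorname{conv}\bigl(\{z\}\cup(z+t(P-z)+Tu)\bigr),$$
which is the non-dominated set of an MOLP by Lemma 2.1. Its points at height at most $T/t$ in direction $u$ lie in $P+\mathbb Ru$. Every representative point is therefore at distance at least $T/t$ from $z$.

In a unit direction $c+\gamma u$ with $c\perp u$, the extent of $F$ is at least $\max\{tw_P|c|,\,T|\gamma|\}$. Also $w(F)\le tw_P$. So as $T\to\infty$ we have $w(F)\to tw_P$ and $\operatorname{diam}F/T\to1$. Hence $\alpha(F)\to\infty$ and $(T/t)/\alpha(F)\to w_P$. Any sufficiently large $T$ proves the theorem. $\square$

## 6. Examples

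**Example 6.1.** Let $p=2^L$ and index the objectives by the leaves of a complete binary tree. For each inner node $\tau$, let $d_\tau\in H$ be $1$ on the leaves below its left child, $-1$ on those below its right child, and $0$ elsewhere. Moving along $d_\tau$ trades one group of objectives against its sibling group. The grid
$$Q=\sum_\tau(\mathbb Z+\tfrac12)\,d_\tau$$
is rectangular, with covering radius $\frac12\sqrt{pL}$. Take
$$Y_N=\{y\in H:y_k\ge-D\text{ for all }k\},\qquad 0<D<L/2.$$
This is the construction of Theorem 4.1 for the steps (4), scaled by $\sqrt p$. The non-dominated set is a regular simplex parallel to the reference plane, of width at least $2D\sqrt p$. As $D$ approaches $L/2$, this bound approaches $2\sqrt{\log_2p}$ covering radii. Nevertheless, the RNBI method returns no point.

**Example 6.2.** Let $p=3$ and $Q=\mathbb Z^3\cap H$, so that $ds=\sqrt2$. Let $z=(\frac12,-\frac14,-\frac14)$, and let $Y_N$ be the triangle
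$$\bigl\{z+s(0,1,-1)+r(1,-\tfrac12,-\tfrac12):\ 0\le s\le100,\ |r|\le s/50\bigr\}.$$
Its width is its shortest altitude, which exceeds $4.8>3\,ds$. The first coordinate $\frac12+r$ is an integer only if $|r|\ge\frac12$, and this requires $s\ge25$. The coverage error is therefore at least $25\,ds$. Theorem 5.2 of Shao and Ehrgott would give $\sqrt3\,ds$.

## 7. Conclusion and Future Work

For all rectangular and simplex grids, we have determined up to absolute constants how wide a non-dominated face must be before the RNBI method is certain to represent it. For $p\ge3$ and faces above that width, the worst coverage error for these grids is proportional to the critical width times the aspect ratio. The covering radius of a grid does not determine its critical width up to a constant, and for the same reason $C_{\rm sym}(n)$ is unbounded.

Two questions remain. First, the constants in our upper bounds are large, so the classical bound (2) is numerically better for the numbers of objectives met in practice. Theorem 5.5 can be used with either bound. Second, for arbitrary lattices we have not determined the largest ratio $\omega(Q)/\rho(Q)$, nor the order of $C_{\rm sym}(n)$. By Corollary 4.2 and the theorem of Wang and Xue, both lie between constant multiples of $\sqrt{\log n}$ and $\log n$.
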